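# Generic R-order two for a nonmonotone Levenberg-Marquardt method with exponent $2<\delta<4$ under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao and Tang studied a nonmonotone trust region Levenberg-Marquardt (LM) method with the parameter $\lambda_k=\mu_k[(1-\theta)\|F_k\|^\delta+\theta\|J_k^TF_k\|^\delta]$. For $\delta\in(0,3)$ they obtained the order $\min\{1+\delta,4-\delta,2\}$ near a solution $x^*$ where a local error bound holds and the Jacobian is Lipschitz continuous. We analyze the same algorithm for $\delta\in(0,4)$. Under the same two conditions, every sequence of iterates that accumulates at $x^*$ converges to $x^*$, at least R-linearly. Our main result removes the term $4-\delta$ for generic problems. Suppose also that $F$ is $C^2$ near $x^*$ and that $F''(x^*)$ avoids a null set in the space of second derivatives compatible with the error bound. Then the R-order of such a sequence is exactly 2 for every $\delta\in(2,4)$, provided that the acceptance rule is strictly nonmonotone when $\delta\ge3$. A polynomial example shows that the genericity condition cannot be omitted for $\delta\in(3,4)$.

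**Keywords** Nonlinear equations, Levenberg-Marquardt method, local error bound, nonmonotone technique, generic convergence order.

**MSC(2010)** 65H10, 65K05, 90C30.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with Jacobian $J$. This paper concerns the equation

$$F(x)=0,\tag{1.1}$$

whose solution set $X^*$ may contain nonisolated points. We abbreviate $F_k=F(x_k)$, $J_k=J(x_k)$ and $f_k=\|F_k\|$.

The trial step of the Levenberg-Marquardt (LM) method is $d_k=d(x_k,\lambda_k)$, where

$$d(x,\lambda)=-\big(J(x)^TJ(x)+\lambda I\big)^{-1}J(x)^TF(x).\tag{1.2}$$

The local rate depends on how fast $\lambda_k$ tends to zero. Under a local error bound, Yamashita and Fukushima [12] obtained quadratic convergence for $\lambda_k=f_k^2$. Fan and Yuan [7] obtained it for $\lambda_k=f_k^\delta$ with $\delta\in[1,2]$, and Ma and Jiang [10] for a convex combination of $f_k$ and $\|J_k^TF_k\|$. Fan and Pan [6] allowed $\delta\in(0,2]$. A survey is given in [8]. Fast convergence to nonisolated solutions can also be obtained by changing the step, for instance by adding a correction [5] or truncating the Jacobian [13]. We keep the step (1.2).

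For globalization, Fan [4] multiplied the parameter by a factor $\mu_k$ controlled by a trust region ratio. Zhao and Tang [15] combined a nonmonotone ratio with the parameter

$$\lambda_k=\mu_k\big[(1-\theta)\|F_k\|^\delta+\theta\|J_k^TF_k\|^\delta\big],\qquad\theta\in[0,1].\tag{1.3}$$

Their Theorem 3.1 gives the order $\min\{1+\delta,4-\delta,2\}$ for $\operatorname{dist}(x_k,X^*)$ when $\delta\in(0,3)$. It assumes a local error bound, a Lipschitz Jacobian, and that the iterates approach $X^*$ within a neighbourhood of one solution. For bounded $\mu_k$, the same exponent follows from Ahookhosh, Aragón Artacho, Fleming and Vuong [2, Proposition 4]. To our knowledge, no better order has been published for $\delta>2$ under an error bound. For $\delta\ge3$ this exponent is at most one and gives no rate.

We show that the loss of order beyond $\delta=2$ is exceptional. The table lists the results for a sequence that accumulates at a solution $x^*$ where the error bound and the Lipschitz condition hold. Here $\tau\in(0,1]$ is the averaging weight of the nonmonotone rule, and $\tau=1$ is the monotone case.

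| Exponent | Order in [15] | Theorem 2.1 | Theorem 3.1: $F\in C^2$, generic $F''(x^*)$ |
|---|---|---|---|
| $0<\delta\le2$ | $\min\{1+\delta,2\}$ | same Q-order, for the iterates | not needed |
| $2<\delta<3$ | $4-\delta$ | same Q-order, for the iterates | R-order 2 |
| $3\le\delta<4$ | none | R-linear | R-order 2 if $\tau<1$ |

By the R-order of $x_k\to x^*$ we mean $\liminf_k\big(\log(1/\|x_k-x^*\|)\big)^{1/k}$. R-order 2 is weaker than Q-quadratic convergence.

The exponent $4-\delta$ is caused by long steps, which are nearly tangent to $X^*$. Instead of sharpening the estimate for such a step, we bound how often one can occur. In the limit, the directions of consecutive errors and steps satisfy polynomial equations determined by $J(x^*)$ and $F''(x^*)$. Let $r=\operatorname{rank}J(x^*)$. Elimination theory shows that, generically, a late window of any fixed number of accepted steps contains at most $\min\{r-1,n-r\}$ long ones. Following the directions of the iterates is a classical device for Newton's method at singular roots; see Griewank and Osborne [9].

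Section 2 states the algorithm and proves that its iterates converge. Section 3 contains the main theorem. Section 4 gives two examples that delimit the results, and Section 5 concludes.

## 2. The LM method and the convergence of its iterates

The following is the algorithm of [15], with only the range of $\delta$ enlarged. Its reference value $W_k$ is an average of the kind used by Zhang and Hager [14].

**Algorithm 2.1**

**Step 0:** Fix $\mu_0>\mu_{\min}>0$, $0<p_0\le p_1\le p_2<1$, $\theta\in[0,1]$, $\tau\in(0,1]$, $\delta\in(0,4)$ and $x_0\in\mathbb R^n$. Put $W_{-1}=W_0=f_0^2$ and $k=0$.

**Step 1:** Stop if $J_k^TF_k=0$. Otherwise define $\lambda_k$ by (1.3) and let $d_k=d(x_k,\lambda_k)$.

**Step 2:** Compute

$$Pred_k=f_k^2-\|F_k+J_kd_k\|^2,\qquad \tilde r_k=\frac{W_k-\|F(x_k+d_k)\|^2}{Pred_k}.$$

**Step 3:** If $\tilde r_k\ge p_0$, accept the step: $x_{k+1}=x_k+d_k$. Otherwise reject it: $x_{k+1}=x_k$. Put

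$$W_{k+1}=(1-\tau)W_k+\tau f_{k+1}^2.\tag{2.1}$$

**Step 4:** Put

$$\mu_{k+1}=\begin{cases}4\mu_k,&\tilde r_k<p_1,\\ \mu_k,&p_1\le\tilde r_k\le p_2,\\ \max\{\mu_k/4,\mu_{\min}\},&\tilde r_k>p_2.\end{cases}$$

Increase $k$ by one and return to Step 1.

The first lemma is known [4, 15] and does not depend on $\delta$.

**Lemma 2.1.** (a) *With $g_k=J_k^TF_k$,*

$$f_k^2\ge Pred_k\ge\|g_k\|\min\{\|d_k\|,\|g_k\|/\|J_k\|^2\}.$$

(b) *We have $f_k^2\le W_k\le W_{k-1}$. In an infinite run, $f_k^2$ and $W_k$ have the same limit.*

**Proof.** The step $d_k$ minimizes $\|F_k+J_kd\|$ over $\|d\|\le\|d_k\|$. Comparing it with $-sg_k/\|g_k\|$, where $s$ is the minimum in (a), proves (a).

If $f_k^2\le W_k$, then $f_{k+1}^2\le W_k$ whether or not the step is accepted. By (2.1), $W_{k+1}$ lies between these two numbers. This gives the inequalities in (b) by induction. Hence $W_k$ converges, and (2.1) gives the limit of $f_k^2$. □

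Let $N(x^*,\varepsilon)$ be the closed ball with centre $x^*$ and radius $\varepsilon$. The next assumption is that of [15, Theorem 3.1].

**Assumption 2.1.** *There are $x^*\in X^*$ and $\varepsilon,\kappa,L>0$ such that, for all $x,y\in N(x^*,\varepsilon)$,*

$$\|F(x)\|\ge\kappa\operatorname{dist}(x,X^*),\qquad\|J(x)-J(y)\|\le L\|x-y\|.$$

We shrink $\varepsilon$ so that $4L\varepsilon\le\kappa$, and let $M$ bound $\|J\|$ on $N(x^*,\varepsilon)$. We write $\bar x$ for a solution nearest to $x$. If $x\in N(x^*,\varepsilon/2)$, then $\bar x\in N(x^*,\varepsilon)$ and

$$\kappa\|x-\bar x\|\le\|F(x)\|\le M\|x-\bar x\|.$$

The letters $c,C$ denote positive constants that may change from line to line. In this section they depend only on the problem and on the parameters of the algorithm. Constants hidden in $O(\cdot)$ may also depend on the run.

We use the following forms of standard estimates; compare [2, 7, 15].

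**Lemma 2.2.** *Let Assumption 2.1 hold. Let $x,z\in N(x^*,\varepsilon/2)$, $\lambda>0$, $f=\|F(x)\|$ and $d=d(x,\lambda)$. Then*

(a) $\|J(z)^TF(x)\|\ge\kappa f/2$;

(b) $cf/(1+\lambda)\le\|d\|\le C(f+f^2/\sqrt\lambda)$;

(c) $\|F(x+d)\|\le C(\lambda\|d\|+\|d\|^2)$ *if* $x+d\in N(x^*,\varepsilon/2)$.

**Proof.** We have $\|F(x)-J(z)(x-\bar x)\|\le2L\varepsilon\|x-\bar x\|\le f/2$. Thus $F(x)^TJ(z)(x-\bar x)\ge f^2/2$, and (a) follows from $\|x-\bar x\|\le f/\kappa$.

Write $J=J(x)$. The lower bound in (b) follows from (a) and $\|J^TJ+\lambda I\|\le M^2+\lambda$. For the upper bound, write $F(x)=J(x-\bar x)+E$ with $\|E\|\le Lf^2/\kappa^2$, and use

$$\|(J^TJ+\lambda I)^{-1}J^TJ\|\le1,\qquad\|(J^TJ+\lambda I)^{-1}J^T\|\le\frac1{2\sqrt\lambda}.$$

Finally, (1.2) means that

$$J^T(F(x)+Jd)=-\lambda d.\tag{2.2}$$

Hence $\|J^TF(x+d)\|\le\lambda\|d\|+ML\|d\|^2$. Applying (a) to the pair $x+d,\ x$ proves (c). □

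Put $a=\min\{1,2-\delta/2\}$, which is positive because $\delta<4$. Lemma 2.2 and $\mu_k\ge\mu_{\min}$ give, for $x_k\in N(x^*,\varepsilon/2)$,

$$c\mu_kf_k^\delta\le\lambda_k\le C\mu_kf_k^\delta,\qquad\|d_k\|\le Cf_k^a.\tag{2.3}$$

**Lemma 2.3.** *Under Assumption 2.1 there is $\varepsilon_1\in(0,\varepsilon/2)$ such that $x_k\in N(x^*,\varepsilon_1)$ implies $x_k+d_k\in N(x^*,\varepsilon/2)$ and the following.*

(a) *If $\lambda_k\ge f_k^2$, then $\tilde r_k>p_2$ and $\|d_k\|\le C_1(f_k-f_{k+1})$ for a constant $C_1$.*

(b) *If $\tilde r_k<p_1$, then $W_k\le C\|d_k\|^4$ and $\mu_k\le CW_k^{(3-\delta)/2}$.*

**Proof.** The inclusion follows from (2.3) for small $\varepsilon_1$.

(a) Here $\|d_k\|\le Cf_k$, so Lemmas 2.1(a) and 2.2(a) give $Pred_k\ge cf_k\|d_k\|$. Since $\|F_k+J_kd_k\|\le f_k$,

$$\big|f_k^2-\|F(x_k+d_k)\|^2-Pred_k\big|\le L\|d_k\|^2(2f_k+L\|d_k\|^2)\le Cf_k\,Pred_k.$$

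For small $\varepsilon_1$ we obtain $f_k^2-\|F(x_k+d_k)\|^2>p_2Pred_k$. As $W_k\ge f_k^2$, this gives $\tilde r_k>p_2$. It also gives $f_k^2-f_{k+1}^2\ge cf_k\|d_k\|$, which we divide by $f_k+f_{k+1}\le2f_k$.

(b) By (a), $\lambda_k<f_k^2$. Lemma 2.2 then yields

$$cf_k\le\|d_k\|\le Cf_k^2/\sqrt{\lambda_k},\qquad\|F(x_k+d_k)\|\le C\|d_k\|^2.$$

On the other hand, $\|F(x_k+d_k)\|^2>W_k-p_1Pred_k\ge(1-p_1)W_k$. Therefore

$$W_k^{1/2}\le C\|d_k\|^2\le Cf_k^{4-\delta}/\mu_k\le CW_k^{(4-\delta)/2}/\mu_k,$$

which contains both claims. □

Our local results use the entry condition

$$\|x_j-x^*\|\le\varepsilon_0\quad\text{and}\quad W_{j-1}\le\varepsilon_0\quad\text{for some }j\ge0.\tag{2.4}$$

It holds with $j=0$ when $x_0$ is close enough to $x^*$. By Lemma 2.1(b), it holds for every $\varepsilon_0>0$ when $x^*$ is an accumulation point of $\{x_k\}$.

**Theorem 2.1.** *Let Assumption 2.1 hold and let $\delta\in(0,4)$. For every $\rho>0$ there is $\varepsilon_0>0$ such that (2.4) implies $x_k\in N(x^*,\rho)$ for all $k\ge j$. The algorithm then either stops at a solution or converges to some $x^\infty\in X^*$. In the second case:*

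(a) *The convergence is at least R-linear, and $\lambda_k=O(f_k^{\min\{\delta,3\}})$.*

(b) *If $\delta<3$, only finitely many steps are rejected, and*

$$\|x_{k+1}-x^\infty\|=O\big(\|x_k-x^\infty\|^{\min\{1+\delta,4-\delta,2\}}\big).$$

*In particular, a sequence that accumulates at $x^*$ converges to $x^*$.*

**Proof.** We may assume $\rho\le\varepsilon_1$ and $\varepsilon_0\le1$.

*The path has finite length.* The sequence $\Psi_k=W_{k-1}^{a/2}+W_k^{a/2}$ is nonincreasing. We claim that there is a constant $C_2$ such that, for $k\ge j$ with $x_k\in N(x^*,\rho)$,

$$\|x_{k+1}-x_k\|\le C_1(f_k-f_{k+1})+C_2(\Psi_k-\Psi_{k+1}).\tag{2.5}$$

This is clear for a rejected step. If $\lambda_k>1$, it follows from Lemma 2.3(a).

For an accepted step with $\lambda_k\le1$, Lemmas 2.1 and 2.2 give $Pred_k\ge cf_k^2$. Hence

$$W_{k-1}-W_{k+1}=\tau(W_{k-1}-f_k^2)+\tau(W_k-f_{k+1}^2)\ge\tau(W_{k-1}-f_k^2)+\tau p_0cf_k^2.$$

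Thus, for a constant $\gamma\in(0,1)$,

$$W_{k+1}\le\gamma W_{k-1}.\tag{2.6}$$

It follows that $\Psi_k-\Psi_{k+1}\ge cW_{k-1}^{a/2}$. Since $\|d_k\|+C_1f_{k+1}\le CW_{k-1}^{a/2}$, the claim holds in this case too.

Summing (2.5) bounds the length of the path after $x_j$ by $C\varepsilon_0^{a/2}$. For small $\varepsilon_0$, induction shows that the path stays in $N(x^*,\rho)$. If the algorithm stops, its last point is a solution by Lemma 2.2(a). Otherwise $x_k$ has a limit $x^\infty$, and

$$\|x_k-x^\infty\|\le CW_{k-1}^{a/2}\qquad(k\ge j).\tag{2.7}$$

*The limit is a solution.* Suppose not. Then $f_k$ and $W_k$ are bounded away from zero. By Lemma 2.3(b), $\mu_k$ is bounded, so infinitely many steps are accepted. By Lemma 2.2(b) their lengths are bounded away from zero, which contradicts convergence. Thus $f_k\to0$ and $W_k\to0$.

*Proof of* (a). If $\delta<3$, Lemma 2.3(b) and $\mu_k\ge\mu_{\min}$ show that $\tilde r_k\ge p_1$ for large $k$. Then $\mu_k$ is bounded and all late steps are accepted.

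If $\delta\ge3$, the quantity $\mu_kW_k^{(\delta-3)/2}$ can increase only when $\tilde r_k<p_1$. For $k\ge j$, Lemma 2.3(b) bounds its new value by $4C$. It is therefore bounded. In both cases,

$$\lambda_k=O(f_k^{\min\{\delta,3\}}),\qquad\mu_k=O(W_k^{-1/2}).$$

Let $A_k$ be the number of accepted steps among the first $k$ iterations. Since $\lambda_k\to0$, (2.6) holds at every late accepted step. Applying it to the nonincreasing product $W_kW_{k-1}$ gives $W_k^2=O(\gamma^{A_k})$. Step 4 gives $\mu_04^{k-2A_k}\le\mu_k$. So both $A_k$ and $k-2A_k$ are bounded above by a multiple of $\log(1/W_k)$ for large $k$, and hence so is $k$. Thus $W_k$ decays geometrically, and (2.7) proves (a).

*Proof of* (b). For large $k$ the step is accepted and $\|d_k\|\ge cf_k$. Lemma 2.2(c) gives $f_{k+1}=O(\|d_k\|^{\min\{1+\delta,2\}})$. By (2.3), $\|d_{k+1}\|=O(\|d_k\|^{q_0})$, where

$$q_0=a\min\{1+\delta,2\}=\min\{1+\delta,4-\delta,2\}>1.$$

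Consequently $\|x_k-x^\infty\|/\|d_k\|\to1$, and (b) follows. □

## 3. Convergence rate of Algorithm 2.1

**Assumption 3.1.** *Assumption 2.1 holds, and $F$ is twice continuously differentiable near $x^*$.*

Write $J_*=J(x^*)$, $K=\ker J_*$ and $r=\operatorname{rank}J_*$. Let $J_*^\dagger$ be the pseudoinverse of $J_*$, and let $P$ be the orthogonal projector onto $(\operatorname{range}J_*)^\perp$.

If $r=0$, Lemma 2.2(a) with $z=x^*$ shows that $F$ vanishes near $x^*$. We therefore assume $r\ge1$ and put

$$\ell=n-r,\qquad n_0=\min\{r-1,\ell\}.$$

Let $\mathcal Q$ be the linear space of symmetric bilinear maps $Q:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ such that $PQ[\xi,\xi]=0$ for all $\xi\in K$. The next lemma shows that $\mathcal Q$ consists exactly of the second derivatives compatible with the error bound. Part (a) is due to Behling and Iusem [3].

**Lemma 3.1.** *Let Assumption 3.1 hold.*

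(a) *$J(\bar x)$ has rank $r$ at every solution $\bar x$ near $x^*$.*

(b) *$F''(x^*)\in\mathcal Q$.*

(c) *Every $Q\in\mathcal Q$ is the second derivative at $x^*$ of a polynomial map that has Jacobian $J_*$ there and satisfies Assumption 3.1.*

**Proof.** (a) Apply Lemma 2.2(a) with $z=x^*$ and $x=\bar x+sh$, divide by $s$, and let $s\downarrow0$. This shows that $J_*^T$ is injective on the range of $J(\bar x)$, so the rank is at most $r$. It is at least $r$ by continuity.

(b) For $\xi\in K$ we have $F(x^*+s\xi)=O(s^2)$. So there is a solution of the form $x^*+s\xi+O(s^2)$. Expanding $PF$ at this solution gives $0=\frac12s^2PF''(x^*)[\xi,\xi]+o(s^2)$.

(c) With $h=x-x^*$, define

$$\Phi(x)=J_*h+\tfrac12(I-P)Q[h,h],\qquad\tilde F(x)=\Phi(x)+\tfrac12PQ\big[J_*^\dagger\Phi(x),\,2h-J_*^\dagger J_*h\big].$$

Write $h=u+\xi$ with $u\in K^\perp$ and $\xi\in K$. The quadratic part of the last term is $\frac12PQ[u,u+2\xi]=\frac12PQ[h,h]$, so $\tilde F$ has the required derivatives. The maps $\tilde F$ and $\Phi$ have the same zeros, and $\|\tilde F\|\ge\|\Phi\|$. As a map into $\operatorname{range}J_*$, $\Phi$ is a submersion at $x^*$, which gives the error bound. □

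We now define the exceptional subset of $\mathcal Q$. Using orthonormal bases, identify $K^\perp$ with $\mathbb R^r$, and both $K$ and $\operatorname{range}P$ with $\mathbb R^\ell$. For $Q\in\mathcal Q$, $u,v\in K^\perp$ and $\xi\in K$, put

$$G(v,\xi)=J_*^\dagger Q[v+\xi,v+\xi],\qquad B(u)\xi=PQ[u,\xi],\qquad D(u,v)=\tfrac12PQ[u,v].$$

Thus $G$ is a homogeneous quadratic map into $\mathbb R^r$, $B(u)$ is an $\ell\times\ell$ matrix depending linearly on $u$, and $D$ is a symmetric bilinear map into $\mathbb R^\ell$. By polarization, $Q\mapsto(G,B,D)$ is a linear isomorphism from $\mathcal Q$ onto the space of all such triples.

Below we allow complex arguments and coefficients, and transposition is taken without conjugation. We write $u\wedge v=0$ when all $2\times2$ minors of $(u,v)$ vanish, that is, when $u$ and $v$ are linearly dependent.

**Definition 3.1.** A *chain of length $m$* consists of nonzero vectors $u_i\in\mathbb C^r$ and nonzero pairs $(v_i,\xi_i)\in\mathbb C^r\times\mathbb C^\ell$, $1\le i\le m$, such that

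$$v_i\wedge u_i=0,\qquad B(u_i)^T\big[B(u_i)\xi_i+D(u_i,v_i)\big]=0\qquad(1\le i\le m),\tag{3.1}$$

$$G(v_i,\xi_i)\wedge u_{i+1}=0\qquad(1\le i<m).\tag{3.2}$$

An index $i$ is *tangential* if $v_i=0$.

For $m\ge1$, let $\mathcal E_m$ be the set of $Q\in\mathcal Q$ that admit a chain of length $m$ with more than $n_0$ tangential indices. Let $\mathcal E_0$ be the set of $Q\in\mathcal Q$ that admit a chain of length one with $G(v_1,\xi_1)=0$. Put $\mathcal E=\bigcup_{m\ge0}\mathcal E_m$.

The set $\mathcal E$ depends only on $J_*$. In particular, it does not depend on $\delta$ or on the starting point.

**Lemma 3.2.** *Each $\mathcal E_m$ is a proper real algebraic subset of $\mathcal Q$. Hence $\mathcal E$ has Lebesgue measure zero and is of the first category in $\mathcal Q$.*

**Proof.** Define $\mathcal Z_m$ like $\mathcal E_m$, but in the space $\mathcal T$ of complex triples $(G,B,D)$. Equations (3.1) and (3.2) are polynomial in the triple. They are separately homogeneous in each $u_i$ and each pair $(v_i,\xi_i)$.

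Fix a set of $n_0+1$ indices and add the equations $v_i=0$ for these indices. The result is a Zariski closed subset of $\mathcal T\times(\mathbb P^{r-1}\times\mathbb P^{n-1})^m$. The main theorem of elimination theory [11, Chapter I, §5] states that, for a complex projective variety $Y$, the projection $\mathcal T\times Y\to\mathcal T$ maps Zariski closed sets to Zariski closed sets. Taking the finite union over all index sets shows that $\mathcal Z_m$ is Zariski closed. The same argument applies to $\mathcal Z_0$.

We next give a triple that lies in none of the $\mathcal Z_m$. Denote components by $[u]_j$, and set $[\xi]_j=0$ for $j>\ell$. Let $S$ be the $\ell\times\ell$ shift, with $Se_1=0$ and $Se_j=e_{j-1}$. Take

$$B(u)=\sum_{j=1}^r[u]_jS^{j-1},\qquad D=0,\qquad[G(v,\xi)]_j=[v]_j^2+[\xi]_j^2\quad(1\le j\le r).$$

Consider any chain for this triple. Let $s_i$ and $b_i$ be the positions of the first and last nonzero components of $u_i$. Then $B(u_i)$ is $S^{s_i-1}$ times an invertible matrix that commutes with $S$. So it has the same kernel and range as $S^{s_i-1}$.

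This range is spanned by coordinate vectors. The vector $B(u_i)\xi_i$ lies in it and, by (3.1), has zero product with each of these coordinate vectors. Hence $B(u_i)\xi_i=0$, and $\xi_i$ is supported in $\{1,\dots,\min(s_i-1,\ell)\}$.

The vector $v_i$ is a multiple of $u_i$, so it is supported in $\{s_i,\dots,b_i\}$. The two supports are disjoint. Therefore $G(v_i,\xi_i)\ne0$, and its support is their union. In particular, the triple is not in $\mathcal Z_0$.

Put $u_{m+1}=G(v_m,\xi_m)$. By (3.2), every $u_{i+1}$ is a nonzero multiple of $G(v_i,\xi_i)$. It follows that

$$b_{i+1}=b_i\quad\text{if }v_i\ne0,\qquad1\le b_{i+1}\le\min\{b_i-1,\ell\}\quad\text{if }v_i=0.$$

After the first tangential index, $b_i$ is at most $n_0$. Each further tangential index lowers it, and it never falls below 1. So there are at most $n_0$ tangential indices, whatever the length of the chain.

Thus each $\mathcal Z_m$ is the common zero set of complex polynomials that are not all zero. A nonzero complex polynomial cannot vanish at all real points. Taking real and imaginary parts proves the lemma. □

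The next lemma connects chains with LM steps.

**Lemma 3.3.** *Let Assumption 3.1 hold and let $Q=F''(x^*)$. Consider a sequence of points $y\notin X^*$ tending to $x^*$, with parameters $0<\lambda=o(\|F(y)\|^2)$; the sequence index is suppressed. Put $t=\|y-\bar y\|$, $d=d(y,\lambda)$ and $\sigma=\|d\|$. Then, along a subsequence,*

$$(y-\bar y)/t\to u,\qquad d/\sigma\to v+\xi,\qquad t/\sigma\to\alpha\in[0,\infty),$$

*where $u\in K^\perp$, $v=-\alpha u$ and $\xi\in K$. These limits satisfy*

$$B(u)^T\big[B(u)\xi+D(u,v)\big]=0.\tag{3.3}$$

*If also $d\to0$, then*

$$J(y)^TF(y+d)/\sigma^2\to\tfrac12J_*^TJ_*G(v,\xi).\tag{3.4}$$

**Proof.** Lemma 2.2(b) gives $\sigma\ge ct$, so the three limits exist along a subsequence. Decompose the second one as $v+\xi$ with $v\in K^\perp$ and $\xi\in K$.

For $\eta\in K$ we have $F(\bar y+t\eta)=o(t)$, and hence $\operatorname{dist}(\bar y+t\eta,X^*)=o(t)$. Therefore $t\le\|y-\bar y-t\eta\|+o(t)$. In the limit, $\|u\|=1\le\|u-\eta\|$ for every $\eta\in K$, so $u\in K^\perp$.

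Write $J=J(y)$, $\bar J=J(\bar y)$ and $R=F(y)+Jd$. By (2.2), $J^TR=-\lambda d$. Dividing by $\sigma$ and passing to the limit gives $J_*^TJ_*(\alpha u+v)=0$. Thus $v=-\alpha u$.

Let $\bar P$ be the orthogonal projector onto $(\operatorname{range}\bar J)^\perp$. By Lemma 3.1(a), $\bar J^\dagger\to J_*^\dagger$ and $\bar P\to P$. The continuity of $F''$ gives

$$J=\bar J+tQ[u,\cdot]+o(t),\qquad F(y)=\bar J(y-\bar y)+\tfrac12t^2Q[u,u]+o(t^2).$$

Since $\bar P\bar J=0$ and $v=-\alpha u$,

$$\frac{\bar PR}{t\sigma}\to\frac\alpha2PQ[u,u]+PQ[u,v+\xi]=B(u)\xi+D(u,v)=:w.$$

For the other component of $R$, we use

$$(I-\bar P)R=(\bar J^\dagger)^T\bar J^TR,\qquad\bar J^TR=-\lambda d-(J-\bar J)^TR.$$

These identities give $\|(I-\bar P)R\|\le C(\lambda\sigma+t\|R\|)$. It follows first that $\|R\|=O(t\sigma)$, and then that $(I-\bar P)R=O(t^2\sigma)$. Hence $R/(t\sigma)\to w$.

Given $\eta\in K$, let $\bar\eta=(I-\bar J^\dagger\bar J)\eta$. Then $\bar J\bar\eta=0$ and $\bar\eta\to\eta$, so $J\bar\eta/t\to Q[u,\eta]$. Divide the identity $(J\bar\eta)^TR=-\lambda\bar\eta^Td$ by $t^2\sigma$. Since $\lambda=o(t^2)$, the limit is $Q[u,\eta]^Tw=0$. As $w=Pw$ and $\eta$ is arbitrary, this is (3.3).

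If $d\to0$, then $J^TF(y+d)=-\lambda d+\frac12J^TQ[d,d]+o(\sigma^2)$. Now $\lambda/\sigma\to0$ and $J_*^T=J_*^TJ_*J_*^\dagger$ give (3.4). □

**Lemma 3.4.** *Let Assumption 3.1 hold with $F''(x^*)\notin\mathcal E$, and let $m\ge1$. The following statements hold for all sufficiently small $\rho>0$.*

(a) *Let $y_1,\dots,y_m\in N(x^*,\rho)\setminus X^*$ and $0<\lambda_i\le\rho\|F(y_i)\|^2$. Suppose that $y_{i+1}=y_i+d(y_i,\lambda_i)$ for $i<m$. Then at most $n_0$ indices satisfy*

$$\|d(y_i,\lambda_i)\|>\|F(y_i)\|/\rho.$$

(b) *Let $y\in N(x^*,\rho)\setminus X^*$, $0<\lambda\le\rho\|F(y)\|^2$ and $d=d(y,\lambda)$. If $y+d\in N(x^*,\rho)$, then $\|F(y+d)\|\ge\rho\|d\|^2$.*

**Proof.** Suppose that (a) fails along a sequence $\rho\to0$. Passing to a subsequence, we may assume that the same $n_0+1$ indices satisfy the displayed inequality each time.

Apply Lemma 3.3 successively for $i=1,\dots,m$. This gives unit vectors $u_i$ and $(v_i,\xi_i)$ satisfying (3.1). At each of the selected indices we have $\alpha_i=0$, and hence $v_i=0$.

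For $i<m$, the step $y_{i+1}-y_i$ tends to zero, so (3.4) applies. We also have

$$\frac{J(y_i)^TF(y_{i+1})}{\|y_{i+1}-\bar y_{i+1}\|}\to J_*^TJ_*u_{i+1}.$$

This limit and the limit in (3.4) come from scalar multiples of the same vectors, so they are linearly dependent. Since $J_*^TJ_*$ is injective on $K^\perp$, (3.2) follows. Thus $F''(x^*)\in\mathcal E_m$, a contradiction.

If (b) fails along a sequence $\rho\to0$, the limit in (3.4) is zero. Lemma 3.3 then gives a chain of length one with $G(v,\xi)=0$. This contradicts $F''(x^*)\notin\mathcal E_0$. □

We can now prove the main result.

**Theorem 3.1.** *Let Assumption 3.1 hold, and suppose that $F''(x^*)$ is not in the null set $\mathcal E\subset\mathcal Q$. Let $\delta\in(2,4)$, and let $\tau<1$ if $\delta\ge3$. Consider infinite runs of Algorithm 2.1.*

(a) *For every $q\in(1,2)$ there is $\varepsilon_0>0$ with the following property. Every run satisfying (2.4) converges to a solution $x^\infty$ and rejects only finitely many steps. Moreover, for constants $c,C>0$ depending on the run and all large $k$,*

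$$\exp(-C2^k)\le\|x_k-x^\infty\|\le\exp(-cq^k).\tag{3.5}$$

*This applies in particular to every starting point close enough to $x^*$.*

(b) *If $x^*$ is an accumulation point of $\{x_k\}$, then $x_k\to x^*$ and*

$$\lim_{k\to\infty}\Big(\log\frac1{\|x_k-x^*\|}\Big)^{1/k}=2.$$

*Furthermore, for every $m$ there is a constant $\Gamma_m$ such that, from some iteration on, at most $n_0$ of any $m$ consecutive iterations violate $\|F_{k+1}\|\le\Gamma_m\|F_k\|^2$.*

**Proof.** Here $a=2-\delta/2\in(0,1)$. Given $q$, choose positive integers $j_0$ and $m$ such that

$$a^{n_0+1}q^{j_0}\ge1,\qquad m\ge(n_0+1)j_0,\qquad\vartheta:=\frac q{2a^{n_0/m}}<1.\tag{3.6}$$

Take $\rho\le\varepsilon_1$ from Lemma 3.4, and then $\varepsilon_0$ from Theorem 2.1. A run satisfying (2.4) eventually stays in $N(x^*,\rho)$ and converges to a solution $x^\infty$. Theorem 2.1(a) gives $\lambda_k=o(f_k^2)$.

From now on, constants may depend on the run. By Lemma 2.2 and (2.3), for large $k$,

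$$cf_k\le\|d_k\|\le Cf_k^a,\qquad\|F(x_k+d_k)\|\le C\|d_k\|^2.\tag{3.7}$$

Call the step $d_k$ *long* if $\|d_k\|>f_k/\rho$.

*The rate along accepted steps.* Let $k_1<k_2<\cdots$ be the accepted iterations. There are infinitely many, since $0<f_k\to0$. As $x_{k_{i+1}}=x_{k_i}+d_{k_i}$, Lemma 3.4(a) shows that

$$\text{any }m\text{ consecutive late accepted steps include at most }n_0\text{ long ones.}\tag{3.8}$$

Put $\phi_i=\log(1/f_{k_i})$, so that $\phi_i\to\infty$. For large $i$, (3.7) gives

$$\phi_{i+1}\ge\begin{cases}2a\vartheta\,\phi_i&\text{if }d_{k_i}\text{ is long},\\ 2\vartheta\,\phi_i&\text{otherwise}.\end{cases}$$

By (3.8), any $j$ consecutive late accepted steps include at most $n_0(j/m+1)$ long ones. Hence, for all large $i$ and all $j\ge0$,

$$\phi_{i+j}\ge(2\vartheta)^ja^{n_0(j/m+1)}\phi_i=a^{n_0}q^j\phi_i.\tag{3.9}$$

*Only finitely many steps are rejected.* For $\delta<3$ this is Theorem 2.1(b). Let $\delta\ge3$, so that $\tau<1$, and suppose that infinitely many steps are rejected. The late accepted iterations then form finite blocks $k,\dots,k+j-1$, where iterations $k-1$ and $k+j$ are rejected. Consider such a block, and write $k=k_i$.

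We first show that $d_k$ is long. We have $x_k=x_{k-1}$ and $\lambda_k=4\lambda_{k-1}$. Diagonalizing $J_k^TJ_k$ in (1.2) shows that $\|d_k\|\ge\|d_{k-1}\|/4$. Lemma 2.3(b) at iteration $k-1$ therefore gives, for large $k$,

$$\|d_k\|\ge cW_{k-1}^{1/4}\ge cf_k^{1/2}>f_k/\rho.$$

Next we show that $j<j_0$. By (2.1), Lemma 2.3(b) at iteration $k+j$, and (3.7),

$$(1-\tau)^jf_k^2\le W_{k+j}\le Cf_{k+j}^{4a}.$$

Since $f_{k+j}=f_{k_{i+j}}$, taking logarithms and using (3.9) yields

$$(4a^{n_0+1}q^j-2)\,\phi_i\le C(j+1).$$

If $j\ge j_0$, the left side is at least $2q^{j-j_0}\phi_i$ by (3.6). The sequence $(j+1)q^{-j}$ is bounded, so this is impossible for large $i$.

Thus $n_0+1$ successive late blocks contain at most $m$ accepted steps in total, and at least $n_0+1$ of these are long. This contradicts (3.8).

*Proof of* (3.5). All late steps are accepted, so (3.9) gives $f_k\le\exp(-cq^k)$ for large $k$. Since

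$$\|x_k-x^\infty\|\le\sum_{i\ge k}\|d_i\|\le C\sum_{i\ge k}f_i^a,$$

the upper bound in (3.5) follows with a smaller $c$.

Lemma 3.4(b) and (3.7) give $f_{k+1}\ge cf_k^2$ for large $k$. Hence $f_k\ge\exp(-C2^k)$. The lower bound in (3.5) follows from $f_k\le M\|x_k-x^\infty\|$.

*Proof of* (b). Now (2.4) holds for every $\varepsilon_0$, and $x^\infty=x^*$. So (3.5) holds for every $q<2$, which gives the limit. Since $x_k\to x^*$, Lemma 3.4(a) applies to the tail of the run for every $m$, with $\rho$ depending on $m$. By (3.7), a late step that is not long satisfies $f_{k+1}\le C\rho^{-2}f_k^2$. This proves the last assertion. □

**Remark 3.1.** (a) Let Assumption 3.1 hold with $F''(x^*)\notin\mathcal E$, and let $\tau<1$. Theorems 2.1 and 3.1 show that every sequence accumulating at $x^*$ has R-order at least $\min\{1+\delta,2\}$, for all $\delta\in(0,4)$. For example, at $\delta=2.9$ the order $1.1$ of [15] is replaced by R-order 2.

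(b) The condition $\tau<1$ is used only to exclude late rejections. For $\tau=1$ and $\delta\in[3,4)$, inequality (3.9) still gives the rate of the residuals counted over accepted steps.

(c) The set $\mathcal E_0$ is used only for the lower bound in (3.5). The other conditions can be made explicit when $r=n-1\ge2$, because $B(u)$ is then a scalar. Define

$$u_1=G(0,1),\qquad u_{i+1}=G\big(u_i,\,-D(u_i,u_i)/B(u_i)\big).$$

If $B(u_i)\ne0$ for all $i$, every chain follows these directions after a tangential index and has no second one. Hence $Q\notin\mathcal E_m$ for all $m\ge1$.

## 4. Two examples

The first example shows that, for $\delta\in(3,4)$, the linear rate of Theorem 2.1 cannot be improved without a condition such as $F''(x^*)\notin\mathcal E$.

**Example 4.1.** Let $\delta\in(3,4)$, and choose $\beta>0$ with $36\beta^4<1-p_2$. For $x=(y,z,v)\in\mathbb R^3$, put

$$w=y+v^2,\qquad h=z+v^3,\qquad s=h-3vw,$$

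and define

$$F(x)=\big(w,\ h,\ vh-\tfrac32v^2w+2\beta w^2\big)^T.$$

The solution set is the curve $w=h=0$. Assumption 3.1 holds at the origin with $\kappa=1$, and $\det J(x)=s$.

Consider points in the open set

$$w>0,\qquad w^{3/2}<|s|<4w^{3/2},\tag{4.1}$$

and factors $\mu\le\mu_0$. All estimates below are uniform as $(w,v)\to0$. We have $\|F\|=(1+o(1))w$, $\lambda=O(w^\delta)$ and $\|J^{-1}\|=O(w^{-3/2})$.

Let $d$ be the LM step, $\Delta$ its last component, and $R=F+Jd$. By (2.2) and $\delta>3$, we have $\|R\|=o(w^{3/2})\|d\|$. The first two rows of $R=F+Jd$ give $\|d\|=O(w+|\Delta|+\|R\|)$. Substituting them into the third row gives

$$s\Delta=2\beta w^2+O(\|R\|).$$

These three estimates imply $\Delta=(1+o(1))\,2\beta w^2/s$ and $\|R\|=o(w^2)$.

At the trial point,

$$w_+=\Delta^2+R_1,\qquad h_+=3v\Delta^2+\Delta^3+R_2,\qquad s_+=-2\Delta^3+O(\|R\|).$$

Hence $|s_+|=(2+o(1))w_+^{3/2}$, so (4.1) is preserved. For small $w$ and $v$ we also obtain

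$$\beta^2w/5\le w_+\le5\beta^2w,\qquad\|F(x+d)\|\le6\beta^2\|F(x)\|.$$

The ratio in Step 2 is therefore at least $1-36\beta^4>p_2$. The step is accepted, and $\mu$ does not increase.

The changes in $v$ sum to $O(\sqrt{w_0})$, so the argument can be repeated indefinitely. From every starting point in (4.1) that is close enough to the origin, we get $f_k\ge c(\beta^2/5)^k$ with $c>0$ depending on the run. The convergence is only linear.

The second example shows that Theorem 2.1 does not extend to $\delta\ge4$.

**Example 4.2.** Let $\delta\ge4$ and $F(y,v)=(y,\,y^2(1+v))^T$. Assumption 2.1 holds at the origin. Start from $x_0=(y,0)$ with $y\downarrow0$, so that $\lambda_0=O(y^4)$. Solving (1.2) gives

$$d_0=\Big(-y+O(y^3),\ \ (1+O(y^2))\frac{y^4}{y^4+\lambda_0}\Big)^T.$$

Then $F(x_0+d_0)=O(y^3)$, so the step is accepted. Its second component is bounded away from zero. The iterates therefore leave a fixed neighbourhood of the origin from starting points arbitrarily close to it.

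## 5. Conclusions

Under a local error bound and a Lipschitz Jacobian, the LM method of Zhao and Tang converges locally for every $\delta\in(0,4)$, at least R-linearly. For $C^2$ maps with a generic second derivative at the limit, its R-order is exactly 2 throughout $\delta\in(2,4)$, provided that $\tau<1$ when $\delta\ge3$. The reason is that long steps become arbitrarily sparse, and the nonmonotone rule eventually accepts all of them.

Structured problems may have second derivatives in the exceptional set, as Example 4.1 does. For such problems Theorem 2.1 still applies. We have not determined whether the generic R-order can be strengthened to Q-order 2 for almost every starting point.
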